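\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\newcommand{\vecone}{\bm{1}}
\newcommand{\veczero}{\bm{0}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Sums of Directed Discrete Midpoint Convex Functions:
Dimension-Free Proximity and Reduction to a Unit Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directed discrete midpoint convex (DDM-convex) functions of Tamura and
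Tsurumi include L$^\natural$-convex functions, 2-separable convex functions
and all functions on a unit cube. Their known proximity bounds grow linearly
with the number of variables. We prove a dimension-free bound: if each term
of a feasible sum of DDM-convex functions is replaced by its convex
extension, then every minimizer of this relaxation is within
$\ell_\infty$-distance one of an integer minimizer. For terms of bounded
arity, we find in polynomial time a single unit cube containing a minimizer.
The problem thus becomes a zero-one problem in the same variables.
DDM-convexity turns out to be the exact condition for this reduction. More
generally, fix a finite set of cost functions, not all submodular, and allow
linear costs and difference constraints. A box of width $r$ containing a
minimizer can be found in polynomial time if the functions satisfy a common
exchange inequality of positive radius at most $r$, and finding one is
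NP-hard otherwise. Radius one is DDM-convexity. The least radius also
determines the proximity distance of the basic linear programming relaxation
within a factor of two.
\end{abstract}

\section{Introduction}\label{sec:intro}

A convex function of one variable is minimized over the integers by rounding
a real minimizer up or down. The corresponding statement in $n$ variables
would be that convex optimization finds a {\em unit cube} $a+\{0,1\}^n$
containing an integer minimizer, so that only zero-one decisions remain.
Usually one has to settle for a {\em proximity theorem}, which confines a
minimizer to a box whose width grows with $n$.

For a function $f:\ZZ^n\to\RR\cup\{+\infty\}$, let
$\dom f=\{x\mid f(x)<+\infty\}$. For $x\in\RR^n$, let $\tilde f(x)$ be the
least expectation of $f$ under a probability distribution on
\[
 N(x)=\{z\in\ZZ^n\mid \lfloor x\rfloor\le z\le\lceil x\rceil\}
\]
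with mean $x$. Favati and Tardella~\cite{FT} call $f$ {\em integrally convex}
when $\tilde f$ is convex. In that case $\tilde f$ is the convex extension of
$f$. The L$^\natural$-convex and M$^\natural$-convex functions of discrete
convex analysis~\cite{DCA} are integrally convex, as are the discrete
midpoint convex functions of Moriguchi et al.~\cite{MMTT}.

Tamura and Tsurumi~\cite{TT}, following a proposal of Tardella, studied a
further subclass. Let $\mu(x,y)$ be obtained from $(x+y)/2$ by rounding each
component toward $x$. Then $f$ is {\em directed discrete midpoint convex
(DDM-convex)} if
\begin{equation}\label{DDM}
 f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))\qquad(x,y\in\ZZ^n).
\end{equation}
Among the results of \cite{TT} are the following.
\begin{itemize}
\item The class is closed under addition, scaling and sign changes of
variables. It contains the L$^\natural$-convex functions, all functions on a
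unit cube, and the {\em 2-separable convex} functions, which are sums of
univariate convex functions of $x_i$, $x_i-x_j$ and $x_i+x_j$.
\item The proximity bound for scaling by a factor $\alpha$ is $n(\alpha-1)$.
The bound between integer and real minimizers of a DDM-convex function in
continuous variables is $n$.
\item If $\dom f$ has diameter $K$ and one of its points is given, then
$O(n\log K)$ minimizations over neighborhoods of $3^n$ points yield a
minimizer.
\end{itemize}
Minimization is hard because the class contains all zero-one problems. We ask
whether this is the only source of hardness for a function given as a sum
\begin{equation}\label{sum}
 f(x)=\sum_{j=1}^m f_j(x_{V_j})\qquad(x\in\ZZ^n),
\end{equation}
where each $V_j\subseteq\{1,\dots,n\}$ has at most $k$ elements and each
$f_j$ is DDM-convex.

Positive answers are known for problems with half-integral relaxations. They
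go back to the persistency theorems of Nemhauser and Trotter~\cite{NT} for
vertex cover and of Hammer, Hansen and Simeone~\cite{HHS} for quadratic
zero-one optimization; see also~\cite{HMNT}. Hirai~\cite{Hir15,Hir18} proved
persistency for L-extendable functions, which include the 2-separable convex
functions. Kimura and Nakayama~\cite{KN} treated feasible integer linear
programs with unit two-variable-per-inequality (UTVPI) constraints. They
showed that $N(\bar x)$ contains an integer optimum for every fractional
optimum $\bar x$, and proposed an extension to nonlinear objectives.

DDM-convexity goes beyond these classes. Kimura et al.~\cite{KMYY} recently
showed that a DDM-convex set is described by UTVPI constraints exactly when
it is also closed under medians. Example~\ref{ex:notL} below gives a
DDM-convex function that is finite on a box and is not L-extendable.

Our results are as follows.
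\begin{itemize}
\item {\em Dimension-free proximity.} Let the terms of (\ref{sum}) be
DDM-convex, of any arity, and let $\bar x$ minimize $\sum_j\tilde f_j$. Then
projection onto the box $\{x\in\ZZ^n\mid\|x-\bar x\|_\infty\le1\}$ never
increases $f$ (Theorem~\ref{thm:one}). The bound one is attained.
\item {\em Reduction to a unit cube.} A unit cube containing a minimizer is
found in time polynomial in $n$, $m$, $3^k$ and the bit lengths of the ranges
and values (Theorem~\ref{thm:algo}). No feasible point of the sum is needed.
For fixed $k$, the whole problem is thereby reduced in polynomial time to one
of its own zero-one restrictions, and can be solved in $2^n$ times polynomial
time.
\item {\em A dichotomy.} DDM-convexity is the case $r=1$ of an exchange
inequality of radius $r$. For a finite set $\Gamma$ of cost functions, let
$\rho$ be the least positive radius valid for all of them, possibly
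$+\infty$. Suppose that some member of $\Gamma$ is not submodular, and
consider sums of members of $\Gamma$, linear costs and difference
constraints. Finding a box of width $r$ that contains a minimizer takes
polynomial time if $r\ge\rho$ and is NP-hard if $r<\rho$
(Theorem~\ref{thm:dichotomy}).
\item {\em A characterization of dimension-free proximity.} In the same
setting, the worst proximity distance of the basic linear programming
relaxation, over all dimensions, lies between $\rho/2$ and $\rho$
(Theorem~\ref{thm:proxchar}).
\end{itemize}

Several tools come from earlier work. The exchange inequalities appear
in~\cite{TT}, where they are imposed for all radii at once, and the
pigeonhole argument in Lemma~\ref{lem:gap} follows~\cite{MMTT,TT}.
Componentwise inequalities of this kind are the multimorphisms of Cohen et
al.~\cite{CCJK}, and their use with the basic linear programming relaxation is
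developed in~\cite{KTZ}. Deriving hardness from a failure of submodularity is
also standard in that subject. Shekhovtsov~\cite{She} and Shekhovtsov,
Swoboda and Savchynskyy~\cite{SSS} test whether a map $P$ improves $f$ by
relaxing $f-f\circ P$, and in~\cite{SSS} the set of retained values is
enlarged when the test fails. Our algorithm uses this scheme. The new point is
that, from a suitable start, the retained set never outgrows width $r$.

Section~\ref{sec:exchange} introduces the exchange inequalities, and
Section~\ref{sec:relation} relates them to known classes.
Section~\ref{sec:prox} proves the proximity theorems, and
Section~\ref{sec:algo} gives the algorithm. The converse results are in
Section~\ref{sec:char}.

\section{Exchange inequalities}\label{sec:exchange}

A {\em box} is a set $[a,b]=\{x\in\ZZ^n\mid a\le x\le b\}$ with
$a,b\in\ZZ^n$ and $a\le b$. Its {\em width} is $\|b-a\|_\infty$. The
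projection $P_B$ onto $B=[a,b]$ is given by
$P_B(x)_i=\max\{a_i,\min\{b_i,x_i\}\}$. For two boxes $B$ and $C$,
\begin{equation}\label{compose}
 B\cap C\neq\emptyset\quad\Rightarrow\quad P_B\circ P_C=P_{B\cap C}.
\end{equation}

For an integer $r\ge0$, let $[d]_r$ be the projection of $d\in\ZZ^n$ onto
$[-r\vecone,r\vecone]$, and put
\[
 \pi_r(x,y)=x+[y-x]_r .
\]
Thus $\pi_r(x,y)$ is the projection of $y$ onto $[x-r\vecone,x+r\vecone]$.
Each of its components lies between those of $x$ and $y$, and
$\pi_r(x,y)+\pi_r(y,x)=x+y$. We call $f:\ZZ^n\to\RR\cup\{+\infty\}$
{\em $r$-exchangeable} if
\begin{equation}\label{exch}
 f(x)+f(y)\ge f(\pi_r(x,y))+f(\pi_r(y,x))\qquad(x,y\in\ZZ^n).
\end{equation}
Every function is $0$-exchangeable. Writing $u=[y-x]_r$ and $v=y-x-u$, we see
that (\ref{exch}) is equivalent to
\begin{equation}\label{rect}
 f(x)+f(x+u+v)\ge f(x+u)+f(x+v)
\end{equation}
for all $x,u,v\in\ZZ^n$ such that
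\begin{equation}\label{uv}
 \|u\|_\infty\le r,\qquad u_i=r\sign(v_i)\ \mbox{ whenever }v_i\ne0 .
\end{equation}

The following properties are immediate from the definition.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\arabic{enumi})}
\item Linear functions, indicator functions of boxes, and functions whose
effective domain lies in a box of width $r$ are $r$-exchangeable.
\item Sums, positive multiples and translates of $r$-exchangeable functions
are $r$-exchangeable. The terms of a sum may depend on different sets of
variables.
\item If $f$ is $r$-exchangeable, so is the indicator function of $\dom f$.
\item If $f$ is $r$-exchangeable, $r\ge1$ and $a\in\ZZ^n$, then
$x\mapsto f(a+rx)$ is $1$-exchangeable.
\end{enumerate}
\end{proposition}

Here an indicator function takes the value $0$ on its set and $+\infty$
elsewhere. We next derive a parallelogram inequality from a single radius.

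\begin{proposition}\label{prop:para}
Let $f$ be $r$-exchangeable and let $l\ge0$ be an integer. Then $f$ is
$lr$-exchangeable. Moreover, for $x,y\in\ZZ^n$ and
$b=[y-x]_{(l+1)r}-[y-x]_{lr}$,
\begin{equation}\label{para}
 f(x)+f(y)\ge f(x+b)+f(y-b).
\end{equation}
\end{proposition}
\begin{proof}
Put $s=lr$. By induction on $l$, it suffices to assume that $f$ is
$s$-exchangeable and to prove (\ref{para}) and $(s+r)$-exchangeability. We
may suppose that $x,y\in\dom f$ and, after a translation, that $x=\veczero$.
Write $y=a+b+c$ with $a=[y]_s$. Then
\[
 [a+b]_s=[a+c]_s=a,\qquad [b+c]_r=b.
\]
Since $a=\pi_s(\veczero,y)$, the value $f(a)$ is finite. The exchange
inequalities of radii $r$, $s$ and $s$ give
\begin{align*}
 f(a)+f(y)&\ge f(a+b)+f(a+c),\\
 f(\veczero)+f(a+c)&\ge f(a)+f(c),\\
 f(\veczero)+f(a+b)&\ge f(a)+f(b),
\end{align*}
and hence all values here are finite. The first two inequalities add up to
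$f(\veczero)+f(y)\ge f(a+b)+f(c)$, which is (\ref{exch}) for radius $s+r$.
The first and the third add up to (\ref{para}).
\end{proof}

\section{Relationships with known discrete convexities}\label{sec:relation}

The equivalence of (1) and (5) in \cite[Theorem 5.1]{TT} says that a function
is DDM-convex if and only if it is $r$-exchangeable for every $r\ge1$.
Together with Proposition~\ref{prop:para}, this gives the next statement.

\begin{proposition}\label{prop:ddm}
A function is DDM-convex if and only if it is $1$-exchangeable. In that case
it is $r$-exchangeable for every $r$.
\end{proposition}

\begin{example}\label{ex:radii}
The indicator function of $\{(0,0),(r,-1)\}$ is $r$-exchangeable, but it is
not $s$-exchangeable for $1\le s<r$. Thus every positive integer occurs as a
least radius.
\finbox
\end{example}

\begin{example}\label{ex:quad}
Let $f(x)=x^\top Qx$ with $Q=[q_{ij}]$ symmetric, and put
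$\delta=\min_i(q_{ii}-\sum_{j\ne i}|q_{ij}|)$. The left side of (\ref{rect})
exceeds the right side by $2v^\top Qu$.

If $\delta<0$, choose a row $i$ attaining $\delta$, let $v$ be the $i$th unit
vector, and put $u_i=r$ and $u_j=-r\sign(q_{ij})$ for $j\ne i$. Then
$v^\top Qu=r\delta$, so $f$ is not $r$-exchangeable for any $r\ge1$.

If $\delta\ge0$, then $v^\top Qu\ge r\delta\|v\|_1$ under (\ref{uv}).
Consequently $f+h$ is $r$-exchangeable for every $h:\ZZ^n\to\RR$, convex or
not, with $|h(x)-h(y)|\le r\delta\|x-y\|_1$.
\finbox
\end{example}

We now show that half-integral L-convex relaxations do not cover DDM-convex
functions. For $x,y\in(\frac12\ZZ)^n$, each component of $(x+y)/2$ either
lies in $\frac12\ZZ$ or is midway between an integer and an adjacent
half-integer. Round the components of the second kind to the integer to obtain
$x\circ y$, and to the half-integer to obtain $x\bullet y$. A function on
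$\ZZ^n$ is {\em (midpoint) L-extendable}~\cite{Hir15} if it is the
restriction of a function $g:(\frac12\ZZ)^n\to\RR\cup\{+\infty\}$ with
\begin{equation}\label{Lext}
 g(x)+g(y)\ge g(x\circ y)+g(x\bullet y)\qquad(x,y\in(\tfrac12\ZZ)^n).
\end{equation}

\begin{example}\label{ex:notL}
Consider the following points of $\{-1,0,1\}^4$, written by their signs.
\[
\begin{array}{c|ccc}
t&v^t&p^t&q^t\\\hline
1&(+,+,+,+)&(+,+,0,+)&(0,+,0,+)\\
2&(+,-,+,+)&(+,-,+,0)&(+,0,+,0)\\
3&(-,-,+,+)&(-,-,0,+)&(0,-,0,+)\\
4&(-,+,+,+)&(-,+,+,0)&(-,0,+,0)
\end{array}
\]
Define $f$ with $\dom f=\{-1,0,1\}^4$ by $f(p^t)=12$, $f(q^t)=13$, and
$f(x)=5\|x\|_1$ at the other points.

To check (\ref{DDM}), let $x,y\in\dom f$ and $I=\{i\mid x_iy_i=-1\}$. The
points $x'=\mu(x,y)$ and $y'=\mu(y,x)$ arise from $x$ and $y$ by setting the
components in $I$ to zero. The case $I=\emptyset$ is trivial. If $|I|\ge2$,
then $f(x)-f(x')$ and $f(y)-f(y')$ are at least $4$. If $|I|=1$, then
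$f(x)-f(x')\ge2$ unless $(x,x')=(p^t,q^t)$ for some $t$, in which case the
difference is $-1$. The same holds for $y$. If both were exceptional, then
$\{x,y\}$ would be $\{p^1,p^3\}$ or $\{p^2,p^4\}$, and these pairs have
$|I|=2$. Hence $f$ is DDM-convex.

Suppose that $g$ extends $f$ and satisfies (\ref{Lext}). Put $v^0=v^4$,
$c^t=(v^{t-1}+v^t)/4$ and $z^t=(p^t+q^t)/2$. Then (\ref{Lext}) gives
\begin{align*}
 f(p^t)+f(q^t)&\ge2g(z^t),\\
 2g(z^t)+2g(c^t)&\ge2f(q^t)+2g(v^t/2),\\
 g(v^{t-1}/2)+g(v^t/2)&\ge2g(c^t).
\end{align*}
All values are finite, since each argument is a midpoint of two points of
$\dom f$. Adding these inequalities for $t=1,\dots,4$ yields
$\sum_tf(p^t)\ge\sum_tf(q^t)$, that is, $48\ge52$. Thus $f$ is not
L-extendable.
\finbox
\end{example}

\section{Proximity theorems}\label{sec:prox}

Let $f$ be a sum of the form (\ref{sum}), in which every variable occurs in
some term. We write $f_j(x)$ for $f_j(x_{V_j})$, and restrict vectors and
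boxes to $V_j$ without further mention.

A {\em fractional solution} is a family $\lambda=(\lambda_1,\dots,\lambda_m)$
with the following properties. Each $\lambda_j$ is a finitely supported
probability distribution on $\dom f_j\subseteq\ZZ^{V_j}$. For each $i$, all
$\lambda_j$ with $i\in V_j$ have the same marginal distribution $\nu_i$ in
the $i$th variable. The {\em value} of $\lambda$ is
\[
 f[\lambda]=\sum_{j=1}^m\sum_z\lambda_j(z)f_j(z),
\]
and its {\em mean} is the vector of the means of the $\nu_i$. Minimizing
$f[\lambda]$ is the {\em basic linear programming relaxation} of (\ref{sum}).
Every $y\in\dom f$ gives a fractional solution of value $f(y)$, consisting of
point masses.

Let $B(\lambda)$ be the smallest box whose $i$th side contains the support of
$\nu_i$ for every $i$, and let
\[
 q(\lambda)=\sum_{i=1}^n\sum_t\nu_i(t)\,t^2 .
\]

In the rest of this section and in Section~\ref{sec:algo}, $r$ is a positive
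integer and all $f_j$ are $r$-exchangeable. We call $\lambda$ {\em narrow} if
$B(\lambda)$ has width at most $r$. For a box $B=[a,b]$ of width at most $r$,
put
\[
 B^*=[\,b-r\vecone,\ a+r\vecone\,].
\]
This is the set of integer points within $\ell_\infty$-distance $r$ of every
point of $B$. In particular, $B\subseteq B^*$.

For fractional solutions $\lambda$ and $\eta$, let $\pi_r(\lambda,\eta)$ be
the family whose $j$th member is the law of $\pi_r(Z,Y)$, where $Z$ and $Y$
are independent with laws $\lambda_j$ and $\eta_j$.

\begin{lemma}\label{lem:frac}
Let $\lambda$ and $\eta$ be fractional solutions.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\arabic{enumi})}
\item The family $\pi_r(\lambda,\eta)$ is a fractional solution, and
\[
 f[\lambda]+f[\eta]\ge f[\pi_r(\lambda,\eta)]+f[\pi_r(\eta,\lambda)].
\]
\item The solution $\lambda'=\pi_r(\lambda,\lambda)$ has the same mean as
$\lambda$, and satisfies $f[\lambda']\le f[\lambda]$ and
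$B(\lambda')\subseteq B(\lambda)$. If $\lambda$ is not narrow, then
$q(\lambda')<q(\lambda)$.
\item Some narrow fractional solution has the same mean as $\lambda$ and
value at most $f[\lambda]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By (\ref{exch}), $\pi_r(Z,Y)$ lies in $\dom f_j$. Its $i$th component is
a function of the independent variables $Z_i$ and $Y_i$, whose laws do not
depend on $j$. Hence the marginals agree. The inequality follows by taking
expectations in (\ref{exch}) and summing over $j$.

(2) When $\eta=\lambda$, the vectors $\pi_r(Z,Y)$ and $\pi_r(Y,Z)$ have the
same law. They add up to $Z+Y$ and lie componentwise between $Z$ and $Y$.
With (1), this proves the first sentence. If $|Z_i-Y_i|\le r$, their $i$th
components are $Y_i$ and $Z_i$. Otherwise both components lie strictly
between $Z_i$ and $Y_i$, and the sum of squares decreases. If $\lambda$ is
not narrow, the latter event has positive probability for some $i$.

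(3) The fractional solutions $\eta$ with the same mean as $\lambda$, with
$f[\eta]\le f[\lambda]$ and with $B(\eta)\subseteq B(\lambda)$ form a
nonempty polytope. A minimizer of $q$ on it is narrow by (2).
\end{proof}

One exchange between an integer point and a fractional solution produces only
fractional solutions. The next theorem rests on the fact that repeated
exchanges converge to an integer point again.

\begin{theorem}\label{thm:project}
Let $\lambda$ be a narrow optimal fractional solution and let
$C=B(\lambda)^*$. Then $f(P_C(y))\le f(y)$ for every $y\in\ZZ^n$.
\end{theorem}
\begin{proof}
We may assume that $y\in\dom f$. Let $\eta^0$ be the fractional solution given
by $y$, and put $\eta^{t+1}=\pi_r(\lambda,\eta^t)$. By optimality,
$f[\pi_r(\eta^t,\lambda)]\ge f[\lambda]$. Hence Lemma~\ref{lem:frac}~(1) gives
\begin{equation}\label{decrease}
 f(y)=f[\eta^0]\ge f[\eta^1]\ge f[\eta^2]\ge\cdots.
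\end{equation}

Fix $j$, and let $Z^1,Z^2,\dots$ be independent with law $\lambda_j$. The
boxes $[Z^s-r\vecone,Z^s+r\vecone]$ all contain $C$. By (\ref{compose}),
$\eta^t_j$ is the law of $P_{C_t}(y)$, where
\[
 C_t=\bigcap_{s=1}^t[Z^s-r\vecone,Z^s+r\vecone].
\]
The support of $\lambda_j$ is finite, and its $i$th components attain both
endpoints of the $i$th side of $B(\lambda)$ for every $i\in V_j$. Thus
$C_t=C$ as soon as every point of the support has been drawn, an event whose
probability tends to one. All the points $P_{C_t}(y)$ lie in one finite subset
of $\dom f_j$. It follows that $P_C(y)\in\dom f_j$, and that the expectation
of $f_j$ under $\eta^t_j$ tends to $f_j(P_C(y))$. Summing over $j$ and using
(\ref{decrease}) proves the theorem.
\end{proof}

\begin{corollary}\label{cor:r}
Suppose that $\dom f\ne\emptyset$, and let $\bar x$ be the mean of an optimal
fractional solution. Then $f$ has a minimizer $x^*$ with
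$\|x^*-\bar x\|_\infty\le r$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:frac}~(3), $\bar x$ is the mean of a narrow optimal
solution $\lambda$. By Theorem~\ref{thm:project}, the finite set
$B(\lambda)^*$ contains a minimizer of $f$. Every point of this set is within
distance $r$ of $\bar x$.
\end{proof}

For DDM-convex terms the result can be stated with convex extensions alone.

\begin{theorem}\label{thm:one}
Let $f_1,\dots,f_m$ be DDM-convex, and let $\bar x\in\RR^n$ minimize
$F=\sum_j\tilde f_j$, with $F(\bar x)$ finite. Put
$C=\{x\in\ZZ^n\mid\|x-\bar x\|_\infty\le1\}$. Then
\[
 f(P_C(y))\le f(y)\qquad(y\in\ZZ^n).
\]
In particular, if $\dom f\ne\emptyset$, then $f$ has a minimizer $x^*$ with
$\|x^*-\bar x\|_\infty\le1$.
\end{theorem}
\begin{proof}
Let $\lambda_j$ be a distribution on $N(\bar x_{V_j})$ attaining
$\tilde f_j(\bar x)$. A distribution on
$\{\lfloor\bar x_i\rfloor,\lceil\bar x_i\rceil\}$ is determined by its mean.
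Hence $\lambda=(\lambda_j)$ is a fractional solution, with value $F(\bar x)$
and $B(\lambda)=N(\bar x)$. Each $\tilde f_j$ is convex, because DDM-convex
functions are integrally convex~\cite[Section 3]{TT}. By Jensen's inequality,
a fractional solution with mean $w$ has value at least $F(w)\ge F(\bar x)$.
Thus $\lambda$ is optimal. Apply Theorem~\ref{thm:project} with $r=1$, for
which $N(\bar x)^*=C$.
\end{proof}

\begin{example}\label{ex:sharp}
On $\{0,1\}^3$, consider the cost $x_3$ and the two constraints ``$x_3=1$ or
$x_1=x_2$'' and ``$x_3=1$ or $x_1\ne x_2$''. The point
$\bar x=(\frac12,\frac12,0)$ minimizes $F$, while every feasible integer point
has $x_3=1$. Thus the bound one is attained, and $C$ cannot be replaced by
$N(\bar x)$.
\finbox
\end{example}

\begin{remark}
The choice of relaxation matters. The 2-separable convex function
$x_1^2+\sum_{i<n}(x_{i+1}-x_i-\frac13)^2$ has the unique integer minimizer
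$\veczero$, while its real minimizer has $x_n=(n-1)/3$. Therefore the bound
for continuous relaxations in \cite[Section 9]{TT} must grow with $n$.
\finbox
\end{remark}

\section{Minimization algorithms}\label{sec:algo}

Theorem~\ref{thm:one} leaves three values for each variable at which $\bar x$
is integral. In this section we reduce the number to two, and to $r+1$ for
$r$-exchangeable terms.

We assume that each $f_j$ is given by an evaluation oracle and one point of
$\dom f_j$. We are also given integers $K,W\ge2$ such that
$\dom f_j\subseteq[-K\vecone,K\vecone]$ and the finite values of $f_j$ are
integers of absolute value at most $W$. No point of $\dom f$ is given.

\begin{theorem}\label{thm:algo}
Let $f$ be a sum $(\ref{sum})$ of $r$-exchangeable functions of at most $k$
variables each. One can compute a box of width at most $r$ that contains a
minimizer of $f$ whenever $\dom f\ne\emptyset$, in time polynomial in $m$,
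$(6nr+1)^k$, $\log K$ and $\log W$.

For DDM-convex terms, one can compute a unit cube with this property in time
polynomial in $n$, $m$, $3^k$, $\log K$ and $\log W$.
\end{theorem}

We first find a box whose width does not depend on $K$, and then shrink it by
solving a sequence of linear programs.

\subsection{Finding an initial box}

\begin{lemma}\label{lem:gap}
Let $c\in\RR^n$ and $y\in\ZZ^n$ satisfy $\|y-c\|_\infty\ge3nr$. Then there is
$d\in\{-1,0,1\}^n$ with $\|y-rd-c\|_1<\|y-c\|_1$ such that
\begin{equation}\label{gap}
 g(z)+g(y_V)\ge g(z+rd_V)+g(y_V-rd_V)
\end{equation}
for every $V\subseteq\{1,\dots,n\}$, every $r$-exchangeable $g$ on $\ZZ^V$
and every $z\in\ZZ^V$ with $\|z-c_V\|_\infty\le r$.
\end{lemma}
\begin{proof}
At most $n-1$ of the numbers $|y_i-c_i|$ are smaller than $3nr$. Hence, for
some $l\in\{0,\dots,n-1\}$, none of them lies in the open interval
$(3lr,3(l+1)r)$. Put $d_i=\sign(y_i-c_i)$ if $|y_i-c_i|\ge3(l+1)r$, and
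$d_i=0$ otherwise. Then $d\ne\veczero$, and subtracting $rd$ from $y$
decreases the $\ell_1$-distance to $c$.

For $i\in V$, we have $d_i(y_i-z_i)\ge(3l+2)r$ if $d_i\ne0$, and
$|y_i-z_i|\le(3l+1)r$ if $d_i=0$. Thus
$[y_V-z]_{(3l+2)r}-[y_V-z]_{(3l+1)r}=rd_V$, and (\ref{gap}) follows from
Proposition~\ref{prop:para}.
\end{proof}

\begin{lemma}\label{lem:single}
Let $g$ be an $r$-exchangeable function on $\ZZ^k$ with
$\dom g\subseteq[-K\vecone,K\vecone]$. Given $a\in\dom g$, one can minimize
$g$ with $O((2r+1)^k\,k\log K)$ evaluations.
\end{lemma}
\begin{proof}
The function $x\mapsto g(a+rx)$ is DDM-convex. The scaling algorithm of
\cite[Section 8.2]{TT} minimizes it by $O(k\log K)$ searches of neighborhoods
with $3^k$ points. This gives a minimizer $c$ of $g$ on $a+r\ZZ^k$. Let $y$ be
a minimizer of $g$ on $\ZZ^k$ nearest to $c$ in $\ell_1$-distance. If
$\|y-c\|_\infty\ge3kr$, then Lemma~\ref{lem:gap} with $z=c$, together with
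$g(c+rd)\ge g(c)$, shows that $y-rd$ is a nearer minimizer. Hence
$\|y-c\|_\infty<3kr$.

Starting from $x=c$, replace $x$ by a minimizer $x'$ of $g$ on
$[x-r\vecone,x+r\vecone]$, and do this $3k$ times. By the following claim, the
last point minimizes $g$.

\smallskip\noindent\textbf{Claim:} If $x$ is within $\ell_\infty$-distance
$lr$ of a minimizer $y$, where $l\ge1$, then $x'$ is within distance
$s=(l-1)r$ of a minimizer.

\smallskip\noindent(Proof) The boxes $[x-r\vecone,x+r\vecone]$ and
$[y-s\vecone,y+s\vecone]$ intersect, and $x'$ belongs to the first. By
(\ref{compose}), its projection $\pi_s(y,x')$ onto the second still belongs
to the first. Hence $g(\pi_s(y,x'))\ge g(x')$. Since $g$ is $s$-exchangeable,
$g(\pi_s(x',y))\le g(y)$. So $\pi_s(x',y)$ is a minimizer within distance $s$
of $x'$.
\end{proof}

For $w\in\RR^{V_j}$, let $\bar f_j(w)$ be the least expectation of $f_j$ under
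a distribution on $\dom f_j$ with mean $w$, or $+\infty$ if there is none. If
$f_j$ is DDM-convex, then $\bar f_j=\tilde f_j$ by Jensen's inequality.

\begin{proposition}\label{prop:coarse}
In time polynomial in $n$, $m$, $(2r+1)^k$, $\log K$ and $\log W$, one can
either conclude that $\dom f=\emptyset$ or find a minimizer $\bar x$ of
$\sum_j\bar f_j$ with finite value. If $\dom f\ne\emptyset$, then $f$ has a
minimizer $y$ with $\|y-\bar x\|_\infty<3nr$.
\end{proposition}
\begin{proof}
We use the following theorem of Gr\"otschel, Lov\'asz and
Schrijver~\cite[Theorem 6.4.9]{GLS}. For rational polyhedra with a given bound
on the encoding length of each defining inequality, exact linear optimization
and exact separation reduce to each other in oracle-polynomial time. Full
dimensionality is not required.

The polytope $Q_j=\{(w,t)\mid\bar f_j(w)\le t\le W\}$ is the convex hull of
the integer points $(z,f_j(z))$ and $(z,W)$ with $z\in\dom f_j$. It is
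therefore defined by inequalities of length polynomial in $k$, $\log K$ and
$\log W$. To minimize $p^\top w+\gamma t$ over $Q_j$, we minimize
$p^\top z+\gamma f_j(z)$ if $\gamma>0$, and we minimize $p^\top z$ over
$\dom f_j$ and take $t=W$ if $\gamma\le0$. Both tasks are covered by
Proposition~\ref{prop:basic} and Lemma~\ref{lem:single}. Thus we can separate
over each $Q_j$, and hence over
\[
 Q=\{(x,t_1,\dots,t_m)\mid(x_{V_j},t_j)\in Q_j\ (j=1,\dots,m)\}.
\]
So we can minimize $\sum_jt_j$ over $Q$. If $Q$ is empty, so is $\dom f$.
Otherwise we obtain $\bar x$.

Let $y$ be a minimizer of $f$ nearest to $\bar x$ in $\ell_1$-distance.
Suppose that $\|y-\bar x\|_\infty\ge3nr$, and take $d$ from
Lemma~\ref{lem:gap} with $c=\bar x$. By Lemma~\ref{lem:frac}~(3), applied to
the single term $f_j$, the value $\bar f_j(\bar x)$ is attained by a
distribution on points within distance $r$ of $\bar x_{V_j}$. Averaging
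(\ref{gap}) over this distribution gives
\[
 \bar f_j(\bar x)+f_j(y)\ge\bar f_j(\bar x+rd)+f_j(y-rd).
\]
Summing over $j$ and using the optimality of $\bar x$, we get
$f(y-rd)\le f(y)$. This contradicts the choice of $y$.
\end{proof}

\subsection{The two-box algorithm}

The algorithm maintains an inner box $B$ of width at most $r$ such that the
outer box $B^*$ contains a minimizer. As $B$ grows, $B^*$ shrinks. The next
lemma lets us subtract an arbitrary function of $P_B(x)$ without losing
exchangeability.

\begin{lemma}\label{lem:neutral}
Let $B$ be a box of width at most $r$, let $h:B\to\RR$ be arbitrary, and let
$g$ be $r$-exchangeable. Then the function equal to $g(x)-h(P_B(x))$ on $B^*$
and to $+\infty$ elsewhere is $r$-exchangeable.
\end{lemma}
\begin{proof}
Let $B=[a,b]$ and $x,y\in B^*$. We claim that $P_B(\pi_r(x,y))=P_B(y)$. If
$|y_i-x_i|\le r$, then $\pi_r(x,y)_i=y_i$. If $y_i>x_i+r$, then
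$y_i>\pi_r(x,y)_i=x_i+r\ge b_i$, so both numbers project to $b_i$. If
$y_i<x_i-r$, both project to $a_i$ in the same way.

By symmetry, $P_B(\pi_r(y,x))=P_B(x)$. Hence $h\circ P_B$ satisfies
(\ref{exch}) with equality on $B^*$, and the assertion follows.
\end{proof}

Put $M=2mW+1$. For a box $B$ of width at most $r$, define
\[
 g^B_j(x)=
 \begin{cases}
 f_j(x)-\min\{f_j(P_B(x)),M\}&(x\in B^*),\\
 +\infty&(x\notin B^*)
 \end{cases}
 \qquad(x\in\ZZ^{V_j}),
\]
and let $g^B=\sum_jg^B_j$. The terms $g^B_j$ are $r$-exchangeable by
Lemma~\ref{lem:neutral}.

\begin{tabbing}
\= {\bf The two-box algorithm}\\
\> \quad T0: \= Find a box $B$ of width at most $r$ such that $B^*$ contains\\
\>\> a minimizer of $f$.\\
\> \quad T1: \> Find a narrow optimal fractional solution $\lambda$ of $\sum_jg^B_j$.\\
\> \quad T2: \> If $B(\lambda)\subseteq B$, then output $B$ and stop.\\
\> \quad T3: \> Replace $B$ by the smallest box containing $B$ and $B(\lambda)$,\\
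\>\> and go to T1.
\end{tabbing}

If a relaxation is infeasible at any stage, the algorithm outputs an arbitrary
unit cube. The proof below shows that this happens only if $\dom f=\emptyset$.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
When the domains of the terms are listed explicitly, a narrow optimal solution
is obtained from two linear programs. The first finds the optimal value, and
the second minimizes $q$ over the optimal solutions. The result is narrow by
Lemma~\ref{lem:frac}~(2).

{\em Initialization.} Compute $\bar x$ by Proposition~\ref{prop:coarse}. If
$r=1$, then $B=N(\bar x)$ is suitable for T0 by Theorem~\ref{thm:one}. For
general $r$, restrict all terms to the integer points within distance $3nr$ of
$\bar x$. This keeps a minimizer and leaves at most $(6nr+1)^k$ points in the
domain of each term. Find a narrow optimal solution $\lambda$ of the
restricted sum. Then $B=B(\lambda)$ is suitable by Theorem~\ref{thm:project}.

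{\em Number of iterations.} Let $B'$ be the box formed in T3. Both $B$ and
$B(\lambda)$ have width at most $r$. Since $B(\lambda)\subseteq B^*$, every
point of one is within distance $r$ of every point of the other. Thus $B'$ has
width at most $r$. With $C=B(\lambda)^*$, we also have
\begin{equation}\label{boxes}
 B\subseteq C,\qquad (B')^*=B^*\cap C.
\end{equation}
Each execution of T3 increases the sum of the side lengths of $B$, so T1 is
executed at most $nr+1$ times. The terms in T1 have at most $(2r+1)^k$ points
in their domains. This proves the time bounds.

{\em The outer box keeps a minimizer.} Suppose that $\dom f\ne\emptyset$ and
that $y\in B^*$ minimizes $f$. Then $g^B(y)$ is finite, so the relaxation in
T1 is feasible. Let $y'=P_C(y)$. Theorem~\ref{thm:project}, applied to $g^B$,
gives $g^B(y')\le g^B(y)$. In particular, $y'\in B^*\cap C=(B')^*$. By
(\ref{compose}) and (\ref{boxes}), $P_B(y')=P_B(y)$. Hence the subtracted
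quantities in $g^B(y')$ and $g^B(y)$ are equal, and $f(y')\le f(y)$. So
$(B')^*$ contains a minimizer.

{\em The output is correct.} Suppose that $B(\lambda)\subseteq B$. Every point
$z$ in the support of $\lambda_j$ lies in $B\cap\dom f_j$, and so
$g^B_j(z)=0$. Thus the optimal value in T1 is zero. For a minimizer $y\in B^*$
of $f$, we obtain $g^B(y)\ge0$, that is,
\begin{equation}\label{certificate}
 f(y)\ge\sum_{j=1}^m\min\{f_j(P_B(y)),M\}.
\end{equation}
If some $f_j(P_B(y))$ were infinite, the right side would be at least
$M-(m-1)W>mW\ge f(y)$. Therefore all these values are finite, and
(\ref{certificate}) says that $f(y)\ge f(P_B(y))$. Hence $B$ contains a
minimizer. For $r=1$, any unit cube containing $B$ is as required.
\end{proof}

The reduction adds no variables and only restricts the terms, and it preserves
the minimum value. Hence any exact or approximation algorithm for the
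restricted problem applies to the original problem with the same guarantee.
Enumeration and the usual dynamic programming over a tree decomposition give
the following bounds.

\begin{corollary}\label{cor:time}
Fix $k$. A sum of DDM-convex functions of at most $k$ variables each can be
minimized, or found infeasible, in time $2^n$ times a polynomial in $n$, $m$,
$\log K$ and $\log W$. The factor $2^n$ can be replaced by $2^\tau$ if we are
given a tree decomposition of width $\tau$ of the graph in which each $V_j$
is a clique. For $r$-exchangeable terms with $r$ fixed, the same holds with
base $r+1$.
\end{corollary}

\begin{remark}
A clause on zero-one variables is a DDM-convex constraint. Under the strong
exponential time hypothesis~\cite{IP}, no base smaller than $2$ can therefore
work for all $k$ in Corollary~\ref{cor:time}.

The exponential dependence on $k$ in Theorem~\ref{thm:algo} is necessary.
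Consider a single term that equals $0$ at $\veczero$, equals $-1$ at an
unknown point of $\{-1,1\}^k$, and is $+\infty$ elsewhere. It is DDM-convex.
A unit cube contains at most one point of $\{-1,1\}^k$, so a deterministic
algorithm given only the point $\veczero$ needs $2^k-1$ evaluations in the
worst case.
\finbox
\end{remark}

\section{Characterizations}\label{sec:char}

Let $\Gamma$ be a finite set of functions $g:\ZZ^{k_g}\to\ZZ\cup\{+\infty\}$,
each computable in polynomial time and with nonempty effective domain. No
convexity is assumed. A {\em $\Gamma$-instance} is a sum (\ref{sum}) with
terms of the following kinds:
\begin{itemize}
\item positive rational multiples of members of $\Gamma$, applied to distinct
variables;
\item linear costs $\gamma x_i$ with $\gamma$ rational;
\item indicator functions of difference constraints $x_i-x_j\le c$ with
$c\in\ZZ$;
\item indicator functions of finite integer bounds $l_i\le x_i\le u_i$, which
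are present for every variable.
\end{itemize}
Numbers are written in binary.

Let $\rho(\Gamma)$ be the least $r\ge1$ such that every member of $\Gamma$ is
$r$-exchangeable, or $+\infty$ if there is none. Let $\prox(\Gamma)$ be the
supremum, over all feasible $\Gamma$-instances and all their optimal
fractional solutions, of the $\ell_\infty$-distance from the mean to the
nearest minimizer.

\begin{theorem}\label{thm:dichotomy}
Suppose that some member of $\Gamma$ is not submodular, and fix an integer
$r\ge0$. Consider the problem of finding, for a feasible $\Gamma$-instance, a
box of width at most $r$ that contains a minimizer.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\arabic{enumi})}
\item If $r\ge\rho(\Gamma)$, the problem is solvable in polynomial time.
\item If $r<\rho(\Gamma)$, the problem is NP-hard, even if the variables range
over a fixed finite interval and the coefficients are written in unary.
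\end{enumerate}
In particular, unless $\mathrm{P}=\mathrm{NP}$, a unit cube containing a
minimizer can be found in polynomial time if and only if every member of
$\Gamma$ is DDM-convex.
\end{theorem}

\begin{theorem}\label{thm:proxchar}
If some member of $\Gamma$ is not submodular, then
\[
 \rho(\Gamma)/2\le\prox(\Gamma)\le\rho(\Gamma).
\]
In particular, $\prox(\Gamma)$ is finite if and only if the members of
$\Gamma$ are $r$-exchangeable for a common $r\ge1$.
\end{theorem}

For the lower bounds, a failure of submodularity is used to encode a binary
decision. Each failure of an exchange inequality then increases the distance
by which this decision moves a minimizer.

\subsection{Switches and amplifiers}

We call a triple $(z,u,v)$ of integer vectors {\em violated} for $g$ if
\begin{equation}\label{violated}
 g(z)+g(z+u+v)<g(z+u)+g(z+v).
\end{equation}
Then the left side is finite, and $u,v\ne\veczero$. Let $\langle v\rangle$
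denote the smallest box containing $\veczero$ and $v$.

\begin{lemma}\label{lem:split}
Suppose that $(z,u,v)$ is violated, and let $t$ be an integer vector such that
$g(z+t)$ or $g(z+u+t)$ is finite. Then $(z,u,t)$ or $(z+t,u,v-t)$ is violated.
\end{lemma}
\begin{proof}
Otherwise
\begin{align*}
 g(z)+g(z+u+t)&\ge g(z+u)+g(z+t),\\
 g(z+t)+g(z+u+v)&\ge g(z+u+t)+g(z+v).
\end{align*}
Since $g(z)$ and $g(z+u+v)$ are finite, these inequalities show that $g(z+t)$
and $g(z+u+t)$ are both finite. Adding them contradicts (\ref{violated}).
\end{proof}

\begin{lemma}\label{lem:switch}
If $g\in\Gamma$ is not submodular, then there are a box and a rational vector
$p$ such that the restriction $\psi$ of $g(w)+p^\top w$ to the box has exactly
two minimizers $a^0$ and $a^1$. Moreover, $a^1-a^0$ has both a positive and a
negative component.
\end{lemma}
\begin{proof}
Failure of submodularity means that there is a violated triple $(z,u,v)$ in
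which $u\ge\veczero$ and $v\le\veczero$ have disjoint supports. Choose one
with $\|u\|_1+\|v\|_1$ least, and take the box $z+\langle u+v\rangle$.

Let $z+s+t\in\dom g$, where $s\in\langle u\rangle$ and $t\in\langle v\rangle$.
Suppose that $t\notin\{\veczero,v\}$. By minimality $(z,s,t)$ is not violated,
so $g(z+t)$ is finite. Lemma~\ref{lem:split} then gives a smaller violated
triple of the same kind, a contradiction. Thus $t\in\{\veczero,v\}$, and by
symmetry $s\in\{\veczero,u\}$. So the box meets $\dom g$ only in points among
$z$, $z+u$, $z+v$ and $z+u+v$.

The vectors $u$ and $v$ are linearly independent. By (\ref{violated}), there
is a rational $p$ with
\begin{gather*}
 p^\top u>g(z)-g(z+u),\qquad p^\top v>g(z)-g(z+v),\\
 p^\top(u+v)=g(z)-g(z+u+v).
\end{gather*}
The minimizers of $\psi$ are then $a^0=z$ and $a^1=z+u+v$.
\end{proof}

Fix such a function $\psi$. We call a block $w$ of variables carrying $\psi$ a
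{\em switch}, and say that it is in {\em state} $\sigma\in\{0,1\}$ when
$w=a^\sigma$.

An {\em amplifier} is a $\Gamma$-instance $H(w,\xi)$, in a block $w$ with the
bounds of a switch and in further variables $\xi$, such that
$H(a^\sigma,\cdot)$ is feasible and has a unique minimizer $\xi^\sigma$ for
$\sigma=0,1$. Each variable $\zeta$ of $(w,\xi)$ then has a value
$\zeta^\sigma$ in $(a^\sigma,\xi^\sigma)$. We call $\zeta^1-\zeta^0$ its
{\em displacement}.

\begin{lemma}\label{lem:amplify}
For every integer $R$ with $1\le R\le\rho(\Gamma)$, some amplifier has a
variable of displacement at least $R$ and a variable of displacement at most
$-R$.
\end{lemma}
\begin{proof}
We extend amplifiers in the following way. Let $H$ be an amplifier, and let
$H'(w,\xi,\xi')$ be a sum of admissible terms that involves new bounded
variables $\xi'$. Suppose that $H'(a^\sigma,\xi^\sigma,\cdot)$ is feasible and
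has a unique minimizer for $\sigma=0,1$. Since all variables are bounded,
$H+\varepsilon H'$ is an amplifier for small rational $\varepsilon>0$. In it,
the old variables keep their values and $\xi'$ takes the value of that unique
minimizer.

We use induction on $R$. For $R=1$, the block $w$ alone suffices by
Lemma~\ref{lem:switch}. Suppose that the assertion holds for $R=r$, where
$1\le r<\rho(\Gamma)$.

First, for any integer $c$ with $|c|\le r$, we can add a variable $\theta$
with $\theta^0=0$ and $\theta^1=c$. If $c\ge0$, choose $\zeta$ of displacement
at least $r$, impose $0\le\theta\le c$ and $\theta\le\zeta-\zeta^0$, and use
the cost $-\theta$. If $c<0$, choose $\zeta$ of displacement at most $-r$,
impose $c\le\theta\le0$ and $\theta\ge\zeta-\zeta^0$, and use the cost
$\theta$.

Since $r<\rho(\Gamma)$, some $g\in\Gamma$ has a violated triple $(z,u,v)$
satisfying (\ref{uv}). Choose one with $\|v\|_1$ least. Condition (\ref{uv})
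is preserved when $v$ is replaced by any element of $\langle v\rangle$. Hence
Lemma~\ref{lem:split} and minimality give
\begin{equation}\label{empty}
 g(z+t)=g(z+u+t)=+\infty\qquad(t\in\langle v\rangle\setminus\{\veczero,v\}).
\end{equation}
As $\|u\|_\infty\le r$, we can add a vector $\theta$ of variables with
$\theta^0=\veczero$ and $\theta^1=u$. Next add a vector $y$ of variables with
the difference constraints
\[
 y-\theta-z\in\langle v\rangle,
\]
with bounds wide enough to be redundant, and with the cost $g(y)+p^\top y$.
Here $p$ is a rational vector such that
\[
 g(z)-g(z+v)<p^\top v<g(z+u)-g(z+u+v),
\]
which exists by (\ref{violated}).

By (\ref{empty}), the only candidates for $y$ in state $0$ are $z$ and $z+v$,
and $z$ is strictly better. In state $1$ the candidates are $z+u$ and $z+u+v$,
and $z+u+v$ is strictly better. Thus the displacements of $y$ form the vector
$u+v$. By (\ref{uv}), $|u_i+v_i|\ge r+1$ wherever $v_i\ne0$.

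The triple $(z+u+v,-u,-v)$ is also violated, satisfies (\ref{uv}), and is
equally minimal. The same construction applied to it adds variables whose
displacements form the vector $-(u+v)$. We have now obtained both signs, which
proves the assertion for $R=r+1$.
\end{proof}

\subsection{Proofs of the theorems}

Fix an integer $R$ with $1\le R\le\rho(\Gamma)$, and an amplifier $H$ with a
variable $\zeta$ of displacement at least $R$. Choose components $\alpha$ and
$\beta$ of the switch such that
\[
 A=a^1_\alpha-a^0_\alpha\ge1,\qquad A'=a^0_\beta-a^1_\beta\ge1 .
\]

Let $G$ be a graph on $\{0,1,\dots,N\}$ with positive integer vertex weights
$c_i$. Take a switch $w^{(i)}$ for each vertex. For each edge $\{i,j\}$ with
$i<j$, impose the difference constraint
\begin{equation}\label{edge}
 (w^{(i)}_\alpha-a^0_\alpha)+(a^0_\beta-w^{(j)}_\beta)\le A+A'-1 .
\end{equation}
Among the four pairs of states, it excludes exactly $(1,1)$. Let $f_G$ be the
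$\Gamma$-instance with these constraints and the cost
\begin{equation}\label{cost}
 M_1\sum_{i=0}^N\psi(w^{(i)})-M_2\sum_{i=0}^Nc_iw^{(i)}_\alpha+H(w^{(0)},\xi).
\end{equation}

The functions $\psi$ and $H$ are fixed and take finitely many values. So we
can choose a constant $M_2$, and then $M_1=O(\sum_ic_i)$, such that the three
parts of (\ref{cost}) are minimized lexicographically. Every independent set
of $G$ extends to a feasible point in which its vertices are in state $1$ and
the others are in state $0$. Hence, in every minimizer of $f_G$,
\begin{itemize}
\item each switch is in one of its two states;
\item the vertices in state $1$ form an independent set of maximum weight;
\item $\zeta=\zeta^1$ if this set contains vertex $0$, and $\zeta=\zeta^0$
otherwise.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(1) Put $\rho=\rho(\Gamma)$. Linear costs, bounds and difference constraints
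are DDM-convex, so all terms are $\rho$-exchangeable. Clear denominators, and
restrict each term to the box $D$ defined by the bounds. Since the members of
$\Gamma$ are computable in polynomial time, we can take $\log K$ and $\log W$
polynomial in the input size.

We also need a point in the domain of each restricted term. This is immediate
except for members $g$ of $\Gamma$. For these, start from a fixed point of
$\dom g$, take a box containing that point and $D$, and minimize the
$\ell_1$-distance to $D$ over the part of $\dom g$ in that box. The distance
is separable convex, so Lemma~\ref{lem:single} applies.
Theorem~\ref{thm:algo} now gives a box of width at most $\rho\le r$.

(2) Take $R=r+1$. Given a graph on $\{1,\dots,N\}$ and an integer $\kappa$
with $1\le\kappa\le N$, add a vertex $0$ adjacent to all others. Give it the
weight $2\kappa-1$, and give every other vertex the weight $2$. Call the
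result $G$.

If the original graph has an independent set of size $\kappa$, then no
maximum-weight independent set of $G$ contains $0$. Otherwise $\{0\}$ is the
only one. Accordingly, all minimizers of $f_G$ have $\zeta=\zeta^0$, or all
have $\zeta=\zeta^1$. A box of width at most $r$ that contains a minimizer
allows exactly one of these two values of $\zeta$, and so decides the
independent set problem. The bounds in $f_G$ depend only on $\Gamma$ and $r$,
and after clearing a fixed denominator its coefficients are $O(N)$.

The last assertion is the case $r=1$, by Proposition~\ref{prop:ddm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proxchar}]
The upper bound is Corollary~\ref{cor:r}. For the lower bound, it suffices to
show that $\prox(\Gamma)\ge R/2$ for every integer $R$ with
$1\le R\le\rho(\Gamma)$.

Let $G$ be the triangle on $\{0,1,2\}$, and form two instances $f_G$, with
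weights $(3,2,2)$ and $(2,3,2)$. Every minimizer of the first has
$\zeta=\zeta^1$, and every minimizer of the second has $\zeta=\zeta^0$.

The fractional solutions of these instances form a polytope. By increasing
$M_2$ and then $M_1$, we may assume that the three parts of (\ref{cost}) are
also minimized lexicographically over this polytope. The first part is
minimized exactly when the distribution of each switch is supported on
$\{a^0,a^1\}$. Let $s_i$ be the probability that switch $i$ is in state $1$.
The term (\ref{edge}) admits a distribution with the resulting marginals if
and only if $s_i+s_j\le1$. The terms of $H$ do not restrict $s_0$, because we
can mix the points $(a^0,\xi^0)$ and $(a^1,\xi^1)$.

In the first instance, the second part therefore asks us to maximize
\[
 3s_0+2s_1+2s_2=\tfrac32(s_0+s_1)+\tfrac32(s_0+s_2)+\tfrac12(s_1+s_2)
\]
under these three inequalities. The unique optimum is $s_0=s_1=s_2=\frac12$.
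By symmetry the same holds in the second instance. What remains is to minimize
the fractional value of $H$ with the marginals of $w^{(0)}$ fixed, and this
problem is the same in both instances.

Thus the two instances have optimal fractional solutions in which $\zeta$ has
the same mean. This mean is at distance at least $R/2$ from $\zeta^0$ or from
$\zeta^1$, which proves the bound.
\end{proof}

\begin{example}
Integral convexity of the terms does not suffice for our results. The function
$g(x)=(x_1+x_2+x_3)^2$ is M$^\natural$-convex, hence integrally convex, and it
is not submodular. Example~\ref{ex:quad} gives $\rho(\{g\})=+\infty$. Thus
$\prox(\{g\})=+\infty$, and locating a minimizer in a box of any fixed width
is NP-hard. The same conclusion holds for every quadratic form whose integer
matrix has a positive off-diagonal entry and a row with
$q_{ii}<\sum_{j\ne i}|q_{ij}|$. The functions in Example~\ref{ex:radii} are
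not submodular either, so every positive integer occurs as the threshold in
Theorem~\ref{thm:dichotomy}.
\finbox
\end{example}

\begin{remark}
If all members of $\Gamma$ are submodular, then so are all terms of a
$\Gamma$-instance, and the basic linear programming relaxation solves it
exactly~\cite{KTZ}. A minimizer is then found in time polynomial in the input
size and the ranges of the variables. Together with
Theorem~\ref{thm:dichotomy}, this determines the complexity of locating a
minimizer for every $\Gamma$ and every fixed width when the bounds are written
in unary. The lower bounds use difference constraints, and we make no claim
about the classification when these are not available.
\finbox
\end{remark}

\end{document}
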